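# Network Design with Any Fixed Number of Budgets within a Factor of 3 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider edge-connectivity survivable network design with arbitrary requirements and $k$ linear budget constraints. For every fixed $k$ and $\varepsilon>0$, we give a deterministic polynomial time algorithm that exceeds the optimum cost and each budget by a factor of at most $3+\varepsilon$. The exponent of its running time depends on $k$ and $\varepsilon$. The best published factor is $k+1$, which is also the integrality gap of the cut relaxation. We also determine all vectors of factors attainable against this relaxation, and attain them in strongly polynomial time for arbitrary $k$.

## 1 Introduction

Throughout, $G=(V,E)$ is an undirected multigraph in which each pair of vertices $u\ne v$ has an integer requirement $r_{uv}\ge0$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For an edge set $H$, let $d_H(S)=|H\cap\delta(S)|$, and let $H[S]$ consist of the edges of $H$ with both ends in $S$. Put $r(S)=\max\{r_{uv}:u\in S,v\notin S\}$, with $r(\emptyset)=r(V)=0$.

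We call $H$ *feasible* if it contains $r_{uv}$ edge-disjoint $u$-$v$ paths for all $u,v$. Finding a cheapest feasible set is the Edge-Connectivity Survivable Network Design Problem (EC-SNDP). Given nonnegative edge costs $c_0,\dots,c_k$ and budgets $L_1,\dots,L_k>0$, its constrained version Constr EC-SNDP is the integer program

$$\begin{aligned}\min\quad&c_0(x)\\ \text{s.t.}\quad&x(\delta(S))\ge r(S)&&\forall S\subseteq V,\\&c_i(x)\le L_i&&i=1,\dots,k,\\&x_e\in\{0,1\}&&\forall e\in E.\end{aligned}$$

Let $opt$ be its value and $opt_{LP}$ the value of its linear relaxation. On any solvable instance, an $(\alpha_0,\dots,\alpha_k)$-approximation algorithm returns a feasible $H$ with $c_0(H)\le\alpha_0\,opt$ and $c_i(H)\le\alpha_iL_i$ for $i\ge1$.

For $k=0$, Jain [4] obtained the factor 2 by iterative rounding. For $k=1$, combining this with the method of Marathe et al. [7] gives $(4,4)$. Krysta [5] achieved $(3,3)$ in strongly polynomial time and suggested looking at several budgets. Stamoulis [10] obtained the factor $t+2$ on metric instances in which each edge occurs in at most $t$ budgets.

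The closest earlier result is due to Laddha, Singh and Vempala [6]. They approximate the maximum of $\ell\ge2$ cost functions within a factor of $\ell$, and show that this is the integrality gap. In our setting this is the factor $k+1$. Taziki and Vakilian [11] report it as the best known bound for the general problem, and give logarithmic factors for connectivity augmentation and for uniform requirements. They also show that no constant factor is possible when $k$ is part of the input, unless NP has quasi-polynomial time algorithms.

Our main result, Theorem 4, is a polynomial time $(3+\varepsilon,\dots,3+\varepsilon)$-approximation for **every fixed $k$ and $\varepsilon>0$**. The graph, costs and requirements are arbitrary, and each edge is used at most once. This improves on [6] for every fixed $k\ge3$.

We also show, in Theorem 2, that the factors attainable against the relaxation are exactly those with all $\alpha_i\ge2$ and $\sum_i1/\alpha_i\le1$. We attain them in strongly polynomial time, with $k$ part of the input. This replaces the $(3,3)$ of [5] by $(2,2)$, and gives $(2,2k,\dots,2k)$ for $k$ budgets. Equal factors, including $(2,2)$, should be credited to [6].

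For spanning trees, a fixed number of budgets can be handled by guessing the expensive edges and rounding the rest [2]. That is not enough here. Take $\ell$ long disjoint $u$-$v$ paths, each charged by a different cost function. The relaxation can buy a $1/\ell$ fraction of each, although no single edge is expensive.

We therefore work in two phases. The first rounds the relaxation with a factor close to 2, and stops when a constant number of artificial edges would make the network feasible. The second is an approximation scheme for completing such a network under all the budgets.

## 2 Polyhedral theorems

A *link* is a pair of vertices, treated as an edge whether or not it belongs to $E$. For a multiset $K$ of edges and links, put $f_K=r-d_K$. Thus $K$ is feasible exactly when $f_K\le0$. We say that $H$ *covers* a set function $p$ if $d_H\ge p$ on the domain of $p$. We write $a^+=\max\{a,0\}$.

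If $e_K(X,Y)$ counts the edges of $K$ between $X\setminus Y$ and $Y\setminus X$, then

$$d_K(X)+d_K(Y)=d_K(X\cap Y)+d_K(X\cup Y)+2e_K(X,Y)\ \ge\ d_K(X\setminus Y)+d_K(Y\setminus X).\tag{1}$$

Each $f=f_K$ is symmetric and *weakly supermodular* [4]:

$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}.\tag{2}$$

Let $\Pi(K,E')=\{x\in[0,1]^{E'}:x(\delta(S))\ge f_K(S)\ \forall S\}$. A set is *tight* if its constraint holds with equality. We use two results of Jain [4].

- If $x\in\Pi(K,E')$ has all entries in $(0,1)$, then the cut vectors of a maximal laminar family of tight sets span those of all tight sets.
- If $\Pi(K,E')\neq\emptyset$ and $c\ge0$, one can find in polynomial time $F\subseteq E'$ with $K\cup F$ feasible and $c(F)\le2\min\{c(x):x\in\Pi(K,E')\}$.

### 2.1 A first polyhedral theorem

A laminar family $\mathcal L$ defines a tree on $\mathcal L\cup\{V\}$, in which each set is joined to the smallest set strictly containing it. Place each vertex of $G$ at the smallest set containing it. An edge of $G$ then *visits* the nodes on the tree path between its ends.

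**Theorem 1.** *Let $x$ lie on a face of $\Pi(K,E')$ of dimension at most $d$, with $0<x_e<1/2$ for all $e$. There is a laminar family $\mathcal L$ of at least $|E'|-d$ tight sets, with independent cut vectors, such that every node $\nu$ of its tree satisfies*
$$\sum_{e\text{ visits }\nu}(1-2x_e)\le d.$$
*If $K$ is not feasible, then $d\ge2$.*

*Proof.* The tight cut vectors have rank at least $|E'|-d$, so Jain's result gives a laminar basis $\mathcal L$ of at least this size. We use the fractional tokens of Nagarajan, Ravi and Singh [8], after re-rooting the tree at $\nu$. Each edge $e$ gives $x_e$ to the node of each of its ends, and $1-2x_e$ to the highest node it visits.

Consider a node other than $\nu$, and let $S$ be the set of vertices in its subtree. This subtree receives $|E'[S]|+x(\delta(S))$, which is an integer. Hence the node itself receives an integer. If it received nothing, its cut vector would be the sum of those of its children, contradicting independence. So it receives at least 1. At most $|E'|-|\mathcal L|\le d$ remains for $\nu$, which proves the inequality.

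If $K$ is not feasible, then $|E'|\ge3$. Suppose $d\le1$. Then $\mathcal L\neq\emptyset$, and we may take $\nu$ to be a leaf. Its cut has positive integer value, so it contains at least three edges. Each gives $1-x_e>1/2$ to $\nu$, a contradiction. □

This already settles what the relaxation alone can achieve.

**Theorem 2.** *Let $\alpha_0,\dots,\alpha_k\ge2$ be rationals with $\sum_i1/\alpha_i\le1$. If the relaxation is solvable, one can find in strongly polynomial time a feasible $H$ with $c_0(H)\le\alpha_0\,opt_{LP}$ and $c_i(H)\le\alpha_iL_i$ for $i\ge1$. If positive factors $\alpha_i$ violate either condition, such an $H$ need not exist.*

*Proof.* We keep bought edges $K$, available edges $E'$ and allowances $b_0,\dots,b_k$. Put $y_i(x)=c_i(x)/b_i$. Call $x\in\Pi(K,E')$ *admissible* if all $y_i\le1/2$ and $\sum_iy_i\le1$. Whenever an allowance is zero below, the current point has zero cost in that criterion. We then discard the criterion and all edges that it charges.

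Start with $K=\emptyset$, $E'=E$ and $b_i=\alpha_iL_i$ for $i\ge1$. Minimize $c_0$ over $\Pi(K,E')$ subject to $\sum_{i\ge1}y_i\le1-1/\alpha_0$. If the minimizer has some $y_j>1/2$, add the equation $y_j=1/2$ and minimize again. The segment from the first minimizer to an optimum of the relaxation meets this hyperplane, so the resulting $x$ has $c_0(x)\le opt_{LP}$. With $b_0=\alpha_0c_0(x)$, it is admissible.

While $K$ is not feasible, find a vertex $x$ of $\Pi(K,E')$ minimizing $\sum_iy_i$. If some $y_j(x)>1/2$, replace $x$ by a minimizing vertex of $\Pi(K,E')\cap\{y_j=1/2\}$. The segment to an admissible point shows that the sum is still at most 1. In either case $x$ is admissible and lies on a face of dimension at most 1.

Theorem 1, applied to the support of $x$, gives an edge with $x_e\ge1/2$. Move it to $K$ and subtract $c_i(e)$ from each $b_i$. Since $x_e\ge1/2\ge y_i(x)$,
$$c_i(e)\le2c_i(x)\le b_i\qquad\text{and}\qquad c_i(x)-c_i(e)x_e\le y_i(x)\,(b_i-c_i(e)).$$
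So the allowances stay nonnegative and the rest of $x$ stays admissible. The final $K$ is within the initial allowances.

Each program above has a compact flow formulation with a $0,\pm1$ matrix, plus a constant number of arbitrary constraints. As in [5], such programs are solvable in strongly polynomial time by [9, 12]. A vertex is obtained by lexicographic optimization.

For the last claim, a unit-cost cycle with all $r_{uv}=1$ has fractional cost $|V|/2$ and integral cost $|V|-1$. So each $\alpha_i\ge2$ is necessary. If $\sum_i1/\alpha_i>1$, choose $0<\beta_i<1/\alpha_i$ with sum 1. Take $k+1$ parallel edges and requirement 1. Let $c_i$ be the indicator of edge $i$, and let $L_i=\beta_i$. Then $opt_{LP}=\beta_0$, and every edge violates its bound. □

### 2.2 A local polyhedral theorem

We say that $T\subseteq V$ *controls* $K$ if $f_K(X)\le0$ for every $X$ disjoint from $T$. In that case $T$ also controls every superset of $K$. By (2), $f=f_K$ then satisfies

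$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)\quad\text{if }X\cap T=Y\cap T\text{ and }f(X)+f(Y)>0.\tag{3}$$

For disjoint nonempty $A,B$, let $\mathcal C(A,B)=\{X:A\subseteq X\subseteq V\setminus B\}$. A function $p$ on this family is *positively supermodular* if $p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)$ whenever $p(X),p(Y)>0$. If its maximum is positive, its maximizers form a *ring family*, that is, a family closed under union and intersection. By (3), $f_K$ is positively supermodular on $\mathcal C(A,B)$ when $A\cup B$ controls $K$.

The next two lemmas are standard.

**Lemma 1.** *If $p$ is integer valued and positively supermodular on $\mathcal C(A,B)$, then every vertex of $\{x\in[0,1]^{E'}:x(\delta(X))\ge p(X)\ \forall X\in\mathcal C(A,B)\}$ is integral.*

*Proof.* Fix a vertex $x$, and let $\chi(X)$ be the cut vector of $X$ restricted to the support of $x$. If $X,Y$ are tight and $p(X),p(Y)>0$, then (1) shows that $X\cap Y$ and $X\cup Y$ are tight and that $\chi(X)+\chi(Y)=\chi(X\cap Y)+\chi(X\cup Y)$. Tight sets with $p=0$ have zero vectors.

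A maximal chain of tight sets with $p>0$ spans all tight cut vectors. Otherwise, choose a tight $X$ outside its span that is incomparable with as few chain members as possible, and a chain member $Y$ incomparable with $X$. One of $X\cap Y$ and $X\cup Y$ contradicts this choice.

The matrix of a chain has consecutive ones in each column, so it is totally unimodular. □

**Lemma 2.** *Let $\mathcal R\subseteq\mathcal C(A,B)$ be a nonempty ring family, and let $E'$ have costs $c\ge0$. Suppose that $\Psi<\infty$ is the least cost of a subset of $E'$ meeting $\delta(X)$ for every $X\in\mathcal R$. Then there is $\psi:V\to[0,\Psi]$ such that $|\psi(u)-\psi(v)|\le c(e)$ for $e=uv\in E'$, and $\{\psi\le t\}\in\mathcal R$ for $0\le t<\Psi$.*

*Proof.* Replace each edge by two opposite arcs whose length is its cost. Add an arc $u\to v$ of length zero whenever every member of $\mathcal R$ containing $u$ contains $v$. Fix $a\in A$ and $b\in B$. The members of $\mathcal R$ are exactly the sets that contain $a$, avoid $b$, and are left by no added arc. Hence $\Psi=\operatorname{dist}(a,b)$, and $\psi=\min\{\operatorname{dist}(a,\cdot),\Psi\}$ works. □

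The next identity uses the fact that $r$ comes from pairwise requirements.

**Lemma 3.** *Let $A\cup B$ control $K$, let $f=f_K$, and let $X,Y\in\mathcal C(A,B)$ with $f(Y)\ge0$. Then*
$$f(X)^+=\big(f(X\cap Y)+f(X\cup Y)-f(Y)-2e_K(X,Y)\big)^+.$$

*Proof.* Put
$$\Sigma_0=r(X)+r(Y),\quad\Sigma_1=r(X\cap Y)+r(X\cup Y),\quad\Sigma_2=r(X\setminus Y)+r(Y\setminus X).$$
By (2), $\Sigma_0\le\max\{\Sigma_1,\Sigma_2\}$. We claim that also $\Sigma_1\le\max\{\Sigma_0,\Sigma_2\}$.

Number the sets $X\cap Y$, $Y\setminus X$, $X\setminus Y$, $V\setminus(X\cup Y)$ as $1,2,3,4$. A pair attaining $r(X\cap Y)$ joins set 1 to some set $i$. A pair attaining $r(X\cup Y)$ joins set 4 to some set $j$. If $\{i,j\}=\{2,3\}$, then $\Sigma_1\le\Sigma_2$. In every other case one pair is separated by $X$ and the other by $Y$, so $\Sigma_1\le\Sigma_0$. This last inequality also holds if set 1 or set 4 is empty.

Let $a_j=\Sigma_j-r(Y)-d_K(X)$. By (1), the lemma asserts that $a_0^+=a_1^+$. Both $X\setminus Y$ and $Y\setminus X$ avoid $A\cup B$, so
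$$\Sigma_2\le d_K(X\setminus Y)+d_K(Y\setminus X)\le d_K(X)+d_K(Y)\le d_K(X)+r(Y).$$
Thus $a_2\le0$, which gives $a_0\le a_1^+$ and $a_1\le a_0^+$. □

We now show that the part of a solution between two suitable cuts can be re-optimized, given only a constant-size description of the rest. The idea resembles mimicking networks [3], but here the two cuts may contain arbitrarily many edges of $K$.

**Theorem 3.** *For all $q,\sigma$ there is a number $s(q,\sigma)$ with the following property. Let $A\cup B$ control $K$, and let $f=f_K$ have maximum $\rho\in[1,q]$ on $\mathcal C=\mathcal C(A,B)$. Let $Y_1\subseteq Y_2$ be maximizers, and put $W=Y_2\setminus Y_1$. Let $H\subseteq E\setminus K$ cover $f$ on $\mathcal C$, with $d_H(Y_1),d_H(Y_2)\le\sigma$.*

*Then there are $I\subseteq W$ with $|I|\le s(q,\sigma)$ and $\gamma:2^I\to\{-q,\dots,0\}$ such that the function*
$$g(X)=f(X)+\gamma(X\cap I),\qquad Y_1\subseteq X\subseteq Y_2,\tag{4}$$
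*is positively supermodular and is covered by $H[W]$. Moreover, if $P\subseteq E[W]$ covers $g$, then $P\cup(H\setminus H[W])$ covers $f$ on $\mathcal C$.*

*Proof.* Order the three parts as $Y_1$, $W$, $V\setminus Y_2$. Let $Z_0$ consist of the edges of $K$ between different parts, each directed towards the later part. For $Z\subseteq Z_0$, let $b_Z(X)$ count the arcs of $Z$ entering $X$. For $X\in\mathcal C$, define
$$h_Z(X)=f(X\cap Y_1)+f((X\cup Y_1)\cap Y_2)+f(X\cup Y_2)-2\rho-2b_Z(X).$$

Apply Lemma 3 to $X,Y_1$ and then to $X\cup Y_1,Y_2$. Since $f\le\rho$, and $(a+b)^+=(a^++b)^+$ for $b\le0$, we obtain $h_{Z_0}^+=f^+$. Hence a cover of any $h_Z$ covers $f$ on $\mathcal C$.

If $h_Z(X)>0$, then all three values of $f$ in its definition are positive. The three maps applied to $X$ preserve unions and intersections, and $b_Z$ is submodular. So $h_Z$ is positively supermodular.

*Claim.* If $H$ covers $h_Z$ and $Y\in\{Y_1,Y_2\}$, then we can delete all but a bounded number of arcs of $Z\cap\delta(Y)$ so that $H$ still covers $h_Z$. The bound depends only on $q$ and $\sigma$.

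Start with $Z'=Z\setminus\delta(Y)$, and suppose that $v=h_{Z'}-d_H$ has a positive maximum. Group its maximizers by their intersection with the set of ends of $(Z'\cup H)\cap\delta(Y)$. Each group is a ring family, with a largest member $X_{\max}$ and a smallest member $X_{\min}$.

Once this intersection is fixed, $v(X)$ is a function of $X\cap Y$ plus a function of $X\setminus Y$. Therefore
$$X^*=(X_{\max}\cap Y)\cup(X_{\min}\setminus Y)$$
is also a maximizer. Since $H$ covers $h_Z$, some arc of $Z\setminus Z'$ enters $X^*$. Its tail is in $Y\setminus X_{\max}$ and its head is in $X_{\min}$, so it enters every member of the group.

Add one such arc to $Z'$ for each group. This lowers the maximum of $v$, using at most $4^n$ arcs, where $n=|(Z'\cup H)\cap\delta(Y)|$. Initially $n\le\sigma$ and $v\le q$, so at most $q$ rounds are needed. This proves the claim.

Starting from $Z_0$, apply the claim to $Y_1$ and then to $Y_2$. We obtain $Z$ of bounded size such that $H$ covers $h_Z$. Put
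$$g(X)=\max\{h_Z(X')-d_{H\setminus H[W]}(X'):X'\in\mathcal C,\ X'\cap W=X\cap W\}.$$
Both covering assertions follow from this definition. If $g$ is positive on two sets, then $h_Z$ is positive on the sets attaining the two maxima. Taking their union and intersection shows that $g$ is positively supermodular.

Let $I$ consist of the ends in $W$ of the edges of $Z$ and of $H\cap(\delta(Y_1)\cup\delta(Y_2))$. Then $g$ has the form (4) with an integer valued $\gamma\le0$. Replacing $\gamma$ by $\max\{\gamma,-q\}$ only raises values that remain nonpositive, so it preserves all the assertions. □

## 3 The algorithm

We first treat the objective as one more budget. Put $\ell=k+1$ and $w=\sum_ic_i$. After scaling, assume that
$$\text{some feasible }H^*\subseteq E\text{ has }c_i(H^*)\le1\text{ for }i=0,\dots,k.\tag{5}$$
Fix $\varepsilon\le1/4$, and $\eta\le\varepsilon^2/(16\ell)$ with $1/\eta$ an integer. A *price* is a vector $\lambda\in\{\eta,2\eta,\dots,1\}^\ell$. We also write $\lambda$ for the cost function $\sum_i\lambda_ic_i$, so that $\eta w\le\lambda\le w$.

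Both phases set their prices by the following form of Blackwell's approachability argument [1].

**Lemma 4.** *Start with $z=0\in\mathbb R^\ell$. In each step, choose a price with $z_i^++\eta\le\lambda_i\le z_i^++2\eta$. Then receive vectors $a,b\ge0$ with $\lambda\cdot a\le\lambda\cdot b$ and $\|b\|_1\le\eta^3$, and add $a-b$ to $z$. If the norms $\|b\|_1$ sum to at most $2\ell$, then all $z_i\le\varepsilon$ throughout.*

*Proof.* A suitable price exists as long as the conclusion holds. We have $\|a\|_1\le\|b\|_1/\eta$, so $\|a-b\|_2^2\le4\eta\|b\|_1$. Also $z^+\cdot(a-b)\le2\eta\|b\|_1$. Since $\|(z+a-b)^+\|_2\le\|z^++a-b\|_2$, a step increases $\|z^+\|_2^2$ by at most $8\eta\|b\|_1$. The total is at most $16\eta\ell\le\varepsilon^2$. □

Figure 1 gives the algorithm. The constants $q$, $s$ and $\xi$ depend only on $\ell$ and $\varepsilon$, and are fixed in Section 4.

> **Phase 1: rounding.**
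>
> 1. Set $K=\emptyset$ and $E'=E$.
> 2. Find a vertex $x$ of $\{x\in\Pi(K,E'):c_i(x)\le1-(\frac12-\varepsilon)c_i(K)\ \forall i\}$. Delete from $E'$ the edges with $x_e=0$, and move to $K$ those with $x_e\ge\frac12-\varepsilon$. Repeat until nothing changes.
> 3. Split the remaining instance along tight cuts and round the pieces, as in Lemma 6. This gives a set $F\subseteq E$ and a set $T$ controlling it.
>
> **Phase 2: completion.**
>
> 4. Generate every set reachable from $F$ in at most $\ell/\xi$ moves. A move adds to the current set $K$ either one edge or a member of List$(K,\lambda)$ for some price $\lambda$.
> 5. Make each generated set feasible by Jain's algorithm with costs $w$. Return a result $H$ minimizing $\max_ic_i(H)$.
>
> **List$(K,\lambda)$.** For all disjoint nonempty $A,B$ with $T\subseteq A\cup B$ and $|A\cup B|\le4q$, start with $C=\emptyset$. While $f=f_{K\cup C}$ has a positive maximum on $\mathcal C(A,B)$, do the following.
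>
> - Apply Lemma 2 to the maximizers, with edges $E\setminus(K\cup C)$ and costs $w$. Obtain a cheapest set $C'$ and a potential $\psi$.
> - Try all level sets $Y_1\subseteq Y_2$ given by that lemma, all $I\subseteq W=Y_2\setminus Y_1$ with $|I|\le s$, and all $\gamma:2^I\to\{-q,\dots,0\}$. Find a $\lambda$-minimal vertex of the polytope of fractional covers of (4) by $E[W]\setminus(K\cup C)$. If it exists and is integral, with support $P$, add $C\cup P$ to the list.
> - Replace $C$ by $C\cup C'$.

**Fig. 1.** The two-phase algorithm for Constr EC-SNDP.

## 4 The analysis

### 4.1 The rounding phase

Suppose that $V$ is partitioned into *cells*, possibly empty, which form the nodes of a tree. Each tree edge defines a cut of $V$. The *instance of a cell* is obtained by contracting, for each incident tree edge, all vertices beyond that edge. Merged requirements are replaced by their maximum.

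**Lemma 5.** *Suppose that the tree has $N$ edges, each defining a cut $\emptyset\ne S\ne V$ with $d_H(S)\le r(S)+\sigma$. If $H$ is feasible in the instance of every cell, then one can find in polynomial time at most $(3^N-1)\sigma$ links that make $H$ feasible.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $S$ be a leaf cell. Contract it to one vertex of the neighbouring cell, and add the $(3^{N-1}-1)\sigma$ links given by induction. Then undo the contraction, placing link ends arbitrarily in $S$. Now $H$ covers $r$ on all subsets of $S$ and of $V\setminus S$, and $d_H(S)-r(S)\le3^{N-1}\sigma$.

Choose $a\in S$ and $b\notin S$ with $r_{ab}=r(S)$. By Menger's theorem, $H$ has $r(S)$ edge-disjoint paths from $a$ to $V\setminus S$, each crossing $\delta(S)$ once. For each unused member of $H\cap\delta(S)$, link $a$ to its end in $S$, unless that end is $a$. Do the same for $b$ on the other side. This adds at most $2\cdot3^{N-1}\sigma$ links.

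If we now raise $r_{ab}$ to $d_H(S)$, all subsets of $S$ and of $V\setminus S$ remain covered, and $f_H(S)=0$. Applying (2) to any $X$ and $S$, and using symmetry, gives $f_H(X)\le0$. □

**Lemma 6.** *Under (5), Phase 1 finds in polynomial time a set $F$ with all $c_i(F)\le2+9\varepsilon$, and at most $q=q(\ell,\varepsilon)$ links that make $F$ feasible.*

*Proof.* The first program in Step 2 is solvable by (5). The restriction of each solution is feasible for the next program. The final $x$ lies on a face of $\Pi(K,E')$ of dimension at most $\ell$.

Take the tree of Theorem 1. Each node is visited by at most $\ell/(2\varepsilon)$ edges. Its degree obeys the same bound, since the cut vectors of the incident tree edges are independent and supported on those edges.

Assign the weight $w(e)x_e$ to one node visited by $e$. The total weight is at most $\ell$. Repeatedly mark a deepest node whose remaining subtree weighs more than $\eta^3/2$, and remove that subtree. This marks at most $2\ell/\eta^3$ nodes.

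In the original tree, cut all tree edges at marked nodes, and let the resulting components define the cells. Let $D$ consist of the edges of $E'$ that visit a marked node. Both $|D|$ and the number of cut tree edges are at most $N=\lceil\ell^2/(\varepsilon\eta^3)\rceil$. The other edges of $E'$ fall into sets $E_j$, one inside each cell. The restriction $x^j$ of $x$ to $E_j$ has $w(x^j)\le\eta^3/2$.

In the instance of cell $j$, the vector $x^j$ fractionally completes $K\cup D$. For any price $\lambda$, Jain's algorithm gives an integral completion $F_j\subseteq E_j$ with $\lambda(F_j)\le2\lambda(x^j)$. Process the cells in turn using Lemma 4, with $a_i=c_i(F_j)$ and $b_i=2c_i(x^j)$. Then $F=K\cup\bigcup_jF_j$ satisfies
$$c_i(F)\le c_i(K)+2c_i(x)+\varepsilon\le(\tfrac12-\varepsilon)^{-1}+\varepsilon\le2+9\varepsilon.$$

Each cut $S$ between cells is tight for $x$, so $d_{F\cup D}(S)\le d_K(S)+N\le r(S)+N$. By Lemma 5, $q=3^NN$ links suffice, including those of $D$. □

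Let $T$ be the set of ends of these links. For the rest of the analysis, $K\supseteq F$. Hence
$$|T|\le2q,\qquad T\text{ controls }K,\qquad f_K\le q.\tag{6}$$

### 4.2 The structure of a completion

A *completion* of $K$ is a set $R\subseteq E\setminus K$ covering $f=f_K$. A set $S$ is *tight for $R$* if $d_R(S)=f(S)$. A *band* of $R$ is a difference $U=S'\setminus S$ that avoids $T$, where $\emptyset\ne S\subseteq S'\ne V$ are tight for $R$. Changes inside a band can be checked on one interval of cuts.

**Lemma 7.** *Let $R'$ arise from a completion $R$ by changing only edges or links inside a band $S'\setminus S$. If $R'$ covers $f$ on all $X$ with $S\subseteq X\subseteq S'$, then it covers $f$ everywhere.*

*Proof.* The function $v=f-d_{R'}$ vanishes at $S$ and $S'$. It is nonpositive on subsets of $S$, on subsets of $V\setminus S'$, and on subsets of the band.

Let $X\supseteq S$. Then $v$ is nonpositive on $X\cap S'$, $X\cup S'$, $X\setminus S'$ and $S'\setminus X$. So $v(X)\le0$ by (2). By symmetry, $v$ is also nonpositive on sets disjoint from $S$. Now apply (2) to an arbitrary $X$ and $S$. □

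Call a completion $R$ *rigid* if it is inclusion-minimal and every completion $R'$ satisfies
$$w(R'\setminus R)\ge\varepsilon\,w(R\setminus R').$$
For a function $\varphi$ on $V$ and an edge $e=uv$, write $\nabla\varphi(e)=|\varphi(u)-\varphi(v)|$. Put $\Lambda=\varepsilon4^{-q}/(18q^2)$.

**Lemma 8.** *Let $R$ be rigid, with $w(R)\ge\varepsilon$ and $w(e)\le\Lambda$ for all $e\in R$. There are $Q\subseteq R$ and $\varphi:V\to[0,w(Q)]$ such that:*

1. *for $0\le\theta<w(Q)$, the set $S_\theta=\{\varphi\le\theta\}$ is tight for $R$, and $d_Q(S_\theta)=1$;*
2. *$\nabla\varphi(e)\le w(e)/\varepsilon$ for all $e\in E\setminus(K\cup(R\setminus Q))$;*
3. *some interval $(\theta_0,\theta_0+3\Lambda)\subseteq[0,w(Q)]$ contains no value of $\varphi$ on $T$.*

*Proof.* We first find a heavy band. By minimality, each $e\in R$ crosses a tight set $X_e$, and $f(X_e)>0$. Group the edges according to $X_e\cap T$. Some group has weight at least $\varepsilon4^{-q}$.

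Let $S$ and $S'$ be the intersection and the union of the sets $X_e$ in this group. Repeated use of (1) and (3) shows that both are tight, so $U=S'\setminus S$ is a band. Each edge of the group lies inside $U$ or is one of the at most $2q$ edges of $R$ crossing $S$ or $S'$. Thus $w(R[U])\ge\varepsilon4^{-q}/2$.

Next we find a heavy set that one link can replace. On the interval $S\subseteq X\subseteq S'$, the function $p=f-d_{R\setminus R[U]}$ is positively supermodular and at most $q$. It is therefore fractionally covered by the value $1-1/q$ on $R[U]$, together with the value 1 on a link from $S$ to $V\setminus S'$. By Lemma 1 there is $Q\subseteq R[U]$ with $w(Q)\ge w(R[U])/q$ such that $f-d_{R\setminus Q}\le1$ on this interval.

The sets of the interval attaining the value 1 form a ring family. It is nonempty by Lemma 7 and the minimality of $R$, and it contains neither $S$ nor $S'$. So some $u\in U$ lies in all its members, and some $v\in U$ lies in none. By Lemma 7, $R\setminus Q$ together with the link $uv$ covers $f$ everywhere.

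Consequently, the sets not covered by $R\setminus Q$ all separate $u$ from $v$, and each lacks exactly one edge. Those containing $u$ form a ring family $\mathcal R$, because $\{u,v\}$ controls $K\cup(R\setminus Q)$.

Give $Q$ the costs $w$, and give $E\setminus(K\cup R)$ the costs $w/\varepsilon$. By rigidity, $Q$ is a cheapest set of these edges meeting all cuts of $\mathcal R$. Let $\varphi$ be the potential of Lemma 2. It satisfies property 2, and
$$w(Q)\le\int_0^{w(Q)}d_Q(S_\theta)\,d\theta=\sum_{e\in Q}\nabla\varphi(e)\le w(Q).$$
This forces property 1. Finally, $w(Q)/(2q+1)\ge3\Lambda$, which gives property 3. □

### 4.3 The completion phase

The algorithm knows neither $R$ nor $\varphi$. The next lemma shows that its list nevertheless contains a replacement for a substantial piece of $R$.

**Lemma 9.** *There are constants $s$ and $\xi>0$, depending only on $\ell$ and $\varepsilon$, for which the following holds. Let $R$ be a rigid completion of $K$ with $\varepsilon\le w(R)\le\ell$ and $w(e)<\xi$ for all $e\in R$. For every price $\lambda$, there are $C\cup P$ in List$(K,\lambda)$ and $R_0\subseteq R_1\subseteq R$ such that $K\cup C\cup P\cup(R\setminus R_0)$ is feasible and*
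$$\lambda(P)\le\lambda(R_1),\qquad\xi\le w(R_0)\le w(R_1)\le\eta^3,\qquad w(C)+w(R_1\setminus R_0)\le\varepsilon\,w(R_0).$$

*Proof.* Put $\kappa_q=\varepsilon\Lambda/q$. For $j=q,\dots,1$, define
$$\sigma_j=\frac{12\ell}{\kappa_j},\qquad\mu_j=\frac{\varepsilon\Lambda}{32q\sigma_j},\qquad\Delta_j=\frac{\varepsilon\eta^3\mu_j}{4q\sigma_j},\qquad\kappa_{j-1}=\frac{\varepsilon\Delta_j}{8q}.$$
The numbers $\kappa_j$, $\mu_j$ and $\Delta_j$ increase with $j$, while $\sigma_j$ decreases. Let $s=s(q,\sigma_1)$ and $\xi=\Delta_1/(4\sigma_1)$. Take $Q$, $\varphi$ and $\theta_0$ from Lemma 8.

*Step 1: a band with light margins.* Choose $\alpha$ uniformly in $(\theta_0,\theta_0+\Lambda)$, and put $\beta=\alpha+2\Lambda$. Let $m_j$ be the weight of the edges of $R$ whose smaller $\varphi$-value is in $(\alpha,\alpha+\mu_j]$ or whose larger $\varphi$-value is in $(\beta-\mu_j,\beta]$. The expectation of $\sum_jm_j/\mu_j$ is at most $2q\ell/\Lambda$. Fix $\alpha$ for which the sum obeys this bound.

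Put $R^\circ=R\setminus(R[S_\alpha]\cup R[V\setminus S_\beta])$. Call an edge of $R^\circ$ *$j$-shallow* if it has an end whose $\varphi$-value is outside $(\alpha+\mu_j,\beta-\mu_j]$. At most $2q$ edges of $R$ cross $S_\alpha$ or $S_\beta$. So the $j$-shallow edges weigh at most
$$m_j+2q\xi\le4q\ell\mu_j/\Lambda.\tag{7}$$

*Step 2: the sets $A$ and $B$.* The function $v=f-d_{R^\circ}$ vanishes at $S_\alpha$ and $S_\beta$, and is nonpositive between them. Start with $A=T\cap S_\alpha$ and $B=T\setminus S_\beta$. These sets partition $T$, and both are nonempty because $f(S_\alpha)>0$.

While $v$ has a positive maximum over $A\subseteq X\subseteq S_\alpha$, add to $A$ a vertex of $S_\alpha$ outside the largest maximizer. This lowers the maximum, so it happens at most $q$ times. Enlarge $B$ symmetrically, for the sets $S_\beta\subseteq X\subseteq V\setminus B$. Then $|A\cup B|\le4q$.

Now $R^\circ$ covers $f$ on $\mathcal C=\mathcal C(A,B)$. Indeed, if $v(X)>0$ for some $X\in\mathcal C$, two applications of (3) give the contradiction
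$$v(X)\le v(X\cup S_\alpha)\le v((X\cup S_\alpha)\cap S_\beta)+v(X\cup S_\beta)\le0.$$

*Step 3: a long chain of known cuts.* Consider the loop of List for these $A$ and $B$. Each round lowers the maximum, so there are at most $q$ rounds. The final $C$ covers $f$ on $\mathcal C$.

For $\alpha\le\theta\le\beta$ we have $S_\theta\in\mathcal C$ and $f(S_\theta)=d_{R\setminus Q}(S_\theta)+1$. So $S_\theta$ is crossed by an edge of the final $C$ that is not in $R\setminus Q$. By property 2 of Lemma 8, this $C$ weighs at least $2\varepsilon\Lambda>q\kappa_q$.

Hence there is a first round $j$ in which $w(C')\ge\kappa_j$. From now on, $C$ is the set at the start of that round, and $\psi$ is the potential of that round. We omit the index $j$. Then
$$w(C)\le q\kappa_{j-1}=\varepsilon\Delta/8.\tag{8}$$
For $0\le t<\kappa$, the set $Y(t)=\{\psi\le t\}$ maximizes $f_{K\cup C}$ on $\mathcal C$. The set $H=R^\circ\setminus C$ covers $f_{K\cup C}$ on $\mathcal C$.

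*Step 4: a window.* Choose $t$ uniformly in $[0,\kappa/2)$. Put $W=Y(t+\Delta)\setminus Y(t)$ and $R_1=H[W]$. An edge lies inside $W$ with probability at most $2\Delta/\kappa$.

Since $\nabla\psi\le w$ on $H$, each of $d_H(Y(t))$ and $d_H(Y(t+\Delta))$ has expectation at most $2\ell/\kappa$. Since every $S_\theta$ is tight, $\sum_{e\in R}\nabla\varphi(e)\le q\ell$. Apply Markov's inequality five times, each with failure probability at most $1/6$. Together with (7), this gives a $t$ for which
$$d_H(Y(t)),\ d_H(Y(t+\Delta))\le\sigma,\qquad w(R_1)\le\sigma\Delta,\qquad\sum_{e\in R_1}\nabla\varphi(e)\le q\sigma\Delta,$$
and the shallow edges of $R_1$ weigh at most $4q\sigma\mu\Delta/\Lambda=\varepsilon\Delta/8$.

Every level of $\psi$ in $[t,t+\Delta]$ is crossed by an edge of $H$. Such an edge belongs to $R_1$ or crosses one of the two boundary cuts. Therefore
$$w(R_1)\ge\Delta-2\sigma\xi\ge\Delta/2.$$

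Apply Theorem 3 to $K\cup C$, and then Lemma 1. They show that the list contains a set $C\cup P$ with $\lambda(P)\le\lambda(R_1)$ such that
$$H_1=C\cup P\cup(H\setminus R_1)$$
covers $f$ on $\mathcal C$. In particular, $w(P)\le\sigma\Delta/\eta$.

*Step 5: the remaining cuts.* For $\theta\in[\alpha,\beta]$, the sets $H_1$ and $R$ agree on $\delta(S_\theta)$ unless this cut contains an edge of $R_1$ or of $(C\cup P)\setminus R$. By property 2 of Lemma 8, these exceptional levels have total length at most
$$q\sigma\Delta+\frac{w(C)+w(P)}\varepsilon\le\frac{3q\sigma\Delta}{\varepsilon\eta}<\mu.$$
Choose non-exceptional levels $\alpha'\in[\alpha,\alpha+\mu]$ and $\beta'\in[\beta-\mu,\beta]$. Then $U=S_{\beta'}\setminus S_{\alpha'}$ is a band of $R$.

Let $R'=(R\setminus R[U])\cup H_1[U]$. Every set between $S_{\alpha'}$ and $S_{\beta'}$ belongs to $\mathcal C$, and $R'$ agrees with $H_1$ on its cut. By Lemma 7, $R'$ covers $f$ everywhere.

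Put $R_0=R_1[U]$. Then $R'\subseteq C\cup P\cup(R\setminus R_0)$, which proves feasibility. All edges of $R_1\setminus R_0$ are shallow. Hence $w(R_1\setminus R_0)\le\varepsilon\Delta/8$ and $w(R_0)\ge\Delta/4\ge\xi$. The other inequalities follow from (8) and $\sigma\Delta\le\eta^3$. □

**Lemma 10.** *Under (5), one of the sets $H$ computed in Phase 2 satisfies $c_i(H\setminus F)\le1+6\ell\varepsilon$ for all $i$.*

*Proof.* We describe one sequence of moves. For the analysis only, we maintain a completion $R$ of the current set $K$. Initially $K=F$ and $R=H^*\setminus F$, so $w(R)\le\ell$.

Before each move, replace $R$ by an inclusion-minimal cheapest completion $R'$, under costs $w$ on $R$ and $w/\varepsilon$ elsewhere. These costs lie between $w$ and $w/\varepsilon$, so $R'$ is rigid. Also $w(R'\setminus R)\le\varepsilon w(R\setminus R')$, which gives
$$w(R'\setminus R)\le2\varepsilon\,(w(R)-w(R')).$$
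Since $w(R)$ will never increase, these replacements introduce total weight at most $2\varepsilon\ell$.

After the replacement, proceed as follows.

- If $w(R)<\varepsilon$, stop. Jain's algorithm then completes $K$ with weight at most $2\varepsilon$.
- Otherwise, if $R$ has an edge of weight at least $\xi$, move it to $K$.
- Otherwise, choose $\lambda$ by Lemma 4 and apply Lemma 9. Add $C\cup P$ to $K$, and delete $R_0\cup C\cup P$ from $R$. In Lemma 4 use $a_i=c_i(P)$ and $b_i=c_i(R_1)$.

Each move lowers $w(R)$ by at least $\xi$, so there are at most $\ell/\xi$ moves. Summing over the moves, $\sum w(R_0)\le\ell$ and $\sum w(R_1)\le2\ell$. Thus Lemma 4 applies, and
$$\sum c_i(C\cup P)\le\sum\big(w(C)+c_i(R_1)\big)+\varepsilon\le\sum c_i(R_0)+\varepsilon\ell+\varepsilon.$$
The sets $R_0$ and the individually moved edges were all removed from $R$. Their total $c_i$-cost is therefore at most $1+2\varepsilon\ell$. Altogether, $c_i(H\setminus F)\le1+3\varepsilon\ell+3\varepsilon$. □

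Combining the two phases gives our main result.

**Theorem 4.** *For every fixed $k$ and $\varepsilon>0$, Constr EC-SNDP with $k$ budgets and arbitrary requirements has a deterministic polynomial time $(3+\varepsilon,\dots,3+\varepsilon)$-approximation algorithm.*

*Proof.* Under (5), Lemmas 6 and 10 show that the output is feasible and that each of its costs is at most $3+15\ell\varepsilon$.

The ring families in List are handled by minimum cut computations, one for each requirement pair and each prescribed placement of two vertices. The constraints (4) are separated in the same way, after trying all values of $X\cap I$. There are polynomially many choices of $A,B,Y_1,Y_2,I,\gamma$, and constantly many prices. Thus Phase 2 explores a tree of constant depth and polynomial degree, with polynomial work at each node.

To obtain (5), divide $c_i$ by $L_i$ for $i\ge1$, and divide $c_0$ by an estimate of $opt$. If $opt>0$, it lies between $c_0(e)$ and $|E|c_0(e)$ for some edge $e$. So polynomially many estimates include one in $[opt,(1+\varepsilon)opt]$. For the case $opt=0$, also run the algorithm on the edges with $c_0(e)=0$.

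Among the outputs that satisfy the $k$ budget guarantees, return the cheapest. Rescaling $\varepsilon$ completes the proof. □

## 5 Conclusions and further questions

For a fixed number of budgets, the approximation factor of Constr EC-SNDP need not grow with that number, although the integrality gap does. With one or two budgets, the factors 2 and 3 of [6] and Theorem 2 remain better than Theorem 4.

We have not reached $2+\varepsilon$ for every fixed $k$. The loss arises because the second phase may pay for the whole optimum after the first has already paid for it twice. Any factor below 2 would improve on [4].

Our running time is polynomial but far from practical, since Theorem 3 makes its exponent a tower function of $k$ and $1/\varepsilon$. It is open whether an absolute constant factor can be achieved with an exponent independent of $k$.
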